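# NEAR-OPTIMAL CACHE PLACEMENT FOR A NETWORK WITH SMALL TREEWIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract** The cache placement problem asks how to store copies of \(k\) items in caches of limited size so that the total transmission cost is minimum. For a network with \(n\) nodes, treewidth \(w\) and no link capacities, Hau et al. solved it in \(n^{O(kw)}\) time. In this paper, we remove both \(k\) and \(w\) from the exponent of \(n\) at the price of a factor \(1+\varepsilon\) in the cost. Our algorithm is deterministic, and accepts arbitrary lengths, demands and cache sizes. For \(0<\varepsilon\le 1/2\), its running time is \((w/\varepsilon)^{O(kw)}\) times a fixed polynomial in the input length. In particular, networks of bounded treewidth admit a polynomial-time approximation scheme for \(O(\log n)\) items. We also prove lower bounds. Under the Exponential Time Hypothesis (ETH), the order \(kw\) of the exponent is optimal, both for \(n\) in exact algorithms and for \(1/\varepsilon\) in approximation schemes. Under Gap-ETH, a factor exponential in \(kw\) is necessary for some constant \(\varepsilon\).

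**Keywords:** Combinatorial optimization, facility planning, treewidth, approximation scheme

## 1. Introduction

A backbone network can reduce its traffic by keeping copies of popular data near the users. Motivated by the Japanese academic network SINET, Hau, Kakimura, Kawarabayashi, Kobayashi, Matsuoka and Yokoi [13] formulated the choice of these copies as the *cache placement problem*. They observed that backbone networks have small treewidth. Their Theorem 3.3 solves the problem without link capacities in \(n^{O(kw)}\) time, where \(n\) is the number of nodes, \(k\) is the number of items, and \(w\) is the treewidth. Even on a tree, this bound is polynomial only for a constant number of items.

Our aim is to determine how the running time has to depend on the number of items. We work in the same model without link capacities, and write \(N\) for the input length. The results are the following.

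(i) For \(0<\varepsilon\le1/2\), a \((1+\varepsilon)\)-approximate placement can be found deterministically in \((w/\varepsilon)^{O(kw)}N^{O(1)}\) time (Theorem 4.2).

(ii) Under ETH, there is no exact algorithm with running time \(f(k,w)N^{o(kw)}\), and no approximation scheme with running time \(f(k,w)(1/\varepsilon)^{o(kw)}N^{O(1)}\) (Theorem 5.2).

(iii) For some constant \(\varepsilon_0>0\), a \((1+\varepsilon_0)\)-approximation is NP-hard on trees when \(k\) is unrestricted. Under Gap-ETH, it cannot be found in \(2^{o(kw)}N^{O(1)}\) time (Theorem 5.3).

Under these hypotheses, exactness must therefore be given up to improve the order of the exponent in [13]. Moreover, for every fixed treewidth, our bound \((1/\varepsilon)^{O(k)}N^{O(1)}\) is optimal up to the constants in the exponents.

Let us explain what is needed for (i). A dynamic program on a tree-decomposition remembers, for each node of a bag and each item, the distance to a copy of the item. The usual way to shrink its tables is to round these distances. This leaves \((\log n/\varepsilon)^{\Theta(1)}\) values per distance, and so leads to a bound of the form \((kw/\varepsilon)^{O(kw)}N^{O(1)}\), with \(k\) in the base. The factor \(\log n\) has two sources, and we eliminate both.

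First, the order of magnitude of each distance is unknown. We show that these magnitudes can be overestimated, at small total cost, so that the \(k\) estimates at a node are described by \(O(k+\log n)\) bits altogether. Second, rounding errors accumulate along the tree-decomposition. We choose the allowed values so that most steps of a shortest route need no rounding.

Section 2 gives the model and the tools. Section 3 deals with the magnitudes, and Section 4 with the rounding and the algorithm. The lower bounds are proved in Section 5.

### Related work

On general networks, cache placement is a special case of metric data placement. Its approximation ratio was reduced from 10 [3] to 8 [21], to 7.081 [16], and recently to \(1+2e\) [8]. The parameterized complexity of caching has been studied for a different objective, the hit rate [12, 20].

The exact algorithm of [13] extends Tamir's algorithm for the \(p\)-median problem on trees [22]. We keep their idea of recording distances to copies inside and outside a subtree. Dynamic programming with rounded tables was developed by Lampis [17], and rounded distances were used for center and domination problems in [10, 14]. For facility location and median problems, rounding gives time \((\log n/\varepsilon)^{O(w)}n^{O(1)}\) [6]. The closest bound that we know is due to Chakrabarty, Conroy and Sarkar [4], who obtain \((\log n/\varepsilon)^{O(Tw)}n^{O(1)}\) for clustering under \(T\) metrics on one graph.

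Our structural tool is the sparse cover of Awerbuch and Peleg [2], with the bounds for small treewidth proved by Filtser et al. [9]. In Section 5, we encode a clique by a Sidon set and a piecewise linear function. Froese et al. [11] used this idea for problems on zonotopes and neural networks.

## 2. Optimization Model

### 2.1. Cache placement problem

Let \(G=(V,E)\) be a connected graph with \(n\ge2\) nodes and positive integer link lengths, and let \(\mathrm{dist}\) be its shortest-path distance. Let \(I=\{1,\dots,k\}\) be the set of items. A node \(v\) has an integer demand \(d(v,i)\ge0\) for each item \(i\), and an integer cache size \(q(v)\ge0\).

A *placement* consists of nonempty sets \(S_1,\dots,S_k\subseteq V\) such that each node \(v\) belongs to at most \(q(v)\) of them. Its cost is
\[
\sum_{i\in I}\sum_{v\in V}d(v,i)\,\mathrm{dist}(v,S_i).
\]
We assume \(\sum_v q(v)\ge k\), so that a placement exists, and denote the minimum cost by \(\mathrm{OPT}\). This is problem (2.1) of [13], with \(q(v)=0\) at the non-core nodes. Rational data can be scaled to integers, and links of length zero can be contracted.

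Throughout, \(\log\) has base two. In Sections 3 and 4, we fix an optimal placement \(S_1^*,\dots,S_k^*\) and put \(\ell_i(v)=\mathrm{dist}(v,S_i^*)\).

### 2.2. Tree-decompositions and clusters

A tree-decomposition of \(G\) is a tree \(T\) with a *bag* \(V_t\subseteq V\) for each tree node \(t\). Every link lies in some bag, and the bags containing any given node form a nonempty subtree. The width is the largest bag size minus one.

If \(G\) has treewidth \(w\), a tree-decomposition of width at most \(2w+1\) can be found in \(2^{O(w)}n\) time [15]. After renaming \(w\), we may thus assume that we have one of width at most \(w\), in which \(T\) is rooted, has polynomial size, and has at most two children per tree node.

If \(W\subseteq V\) induces a connected subgraph, the tree nodes whose bags meet \(W\) form a subtree. We denote its highest tree node by \(\mathrm{top}(W)\), and write \(\mathrm{top}(v)\) for \(\mathrm{top}(\{v\})\). Diameters of node sets are measured by \(\mathrm{dist}\).

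**Theorem 2.1** ([9, Theorem 3 and its proof])**.** *There is \(\tau=(w+1)^{O(1)}\) with the following property. Given a tree-decomposition of width \(w\) and \(\Delta>0\), one can construct in polynomial time a family of node sets of diameter at most \(\Delta\) such that every ball of radius \(\Delta/6\) is contained in a member, and every node belongs to at most \(\tau\) members.*

Let \(\Lambda=\max\{32,\,w+1,\,\lceil16\tau\rceil\}\). Let \(J\) be the least integer such that \(\Lambda^J\) is at least the diameter of \(G\). We define a family of nonempty sets for each *level* \(j\le J\). At level \(J\) it is \(\{V\}\). For \(0\le j<J\) it is given by Theorem 2.1 with \(\Delta=\Lambda^j\). For \(j<0\) it consists of the singletons. Sets at different levels are regarded as different objects.

For each set \(U\) of level \(j<J\), choose a node of \(U\). Some set of level \(j+1\) contains the ball of radius \(3\Lambda^j\) around this node, and we fix one as the *parent* of \(U\). Put \(U_j(x)=\{x\}\) for \(j<0\), and let \(U_{j+1}(x)\) be the parent of \(U_j(x)\). The sets \(U_j(x)\) are called *clusters*. They have the following properties.

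- **(C1)** A cluster of level \(j\) has diameter at most \(\Lambda^j\). Each node lies in at most \(\Lambda/16\) clusters of each level.
- **(C2)** The cluster \(U_{j+1}(x)\) contains every node within distance \(2\Lambda^j\) of \(U_j(x)\).

## 3. Finding Short Lists of Scales

In this section, we assign to each node \(x\) and item \(i\) a scale \(\Lambda^{h_i(x)}\). It will determine the range and the precision of the distances stored at \(x\). Let \(J_0\) be the largest negative integer with \(\Lambda^{J_0}\sum_{v,i}d(v,i)\le1\). The number of levels between \(J_0\) and \(J\) is polynomial in \(N\).

**Theorem 3.1.** *There is \(\Gamma=(2+\log(\Lambda n)/k)^{O(k)}\) with the following property. Given an integer \(B\ge1\) with \(N^{O(1)}\) bits, one can compute in \(\Gamma N^{O(1)}\) time sets \(H(x)\subseteq\{J_0,\dots,J\}^k\) of size at most \(\Gamma\), for all \(x\in V\). If \(B\ge\mathrm{OPT}\), then there are vectors \((h_1(x),\dots,h_k(x))\in H(x)\) such that:*

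- **(S1)** \(\ell_i(x)\le2\Lambda^{h_i(x)+1}\) *for all \(x\) and \(i\);*
- **(S2)** *if \(\mathrm{dist}(x,y)\le\Lambda^{h_i(x)-1}\), then \(h_i(y)\ge h_i(x)-1\);*
- **(S3)** \(\sum_{v,i}d(v,i)\Lambda^{h_i(v)}\le2\Lambda B\).

Assume \(B\ge\mathrm{OPT}\). We define \(h_i\) by a procedure that knows the optimal placement. We then show that its behavior at one node has a short record, which can be decoded without this knowledge.

### 3.1. Stopping procedure

For a cluster \(U\) of level \(j\), define
\[
F_i(U)=\Lambda^j\sum_{v\in U}d(v,i),\qquad n(U)=|\{x\mid U_j(x)=U\}|.
\]
Let \(\nu(U)\) be the largest power of two not exceeding \(n(U)\).

We process the clusters level by level, from \(J\) down to \(J_0\). Each cluster receives its own copy of the final data of its parent: a set \(A\) of *waiting* items, a *deadline* for each of them, and a number \(\theta>0\). The cluster of level \(J\) starts with \(A=I\), all deadlines \(J_0\), and \(\theta=B/n\). To *stop* an item is to remove it from \(A\).

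At a cluster \(U\) of level \(j\), we sort \(A\) by nondecreasing \(F_i(U)\), breaking ties by index, and perform three steps.

1. Stop all items whose deadline is \(j\).

2. While \(A\ne\emptyset\) and its first item \(i\) satisfies \(F_i(U)\le\theta\nu(U)\), stop \(i\) and halve \(\theta\).

3. Call \(i\in A\) *urgent* if (a) \(\ell_i(x)>2\Lambda^j\) for some \(x\in U\), or (b) \(i\) was stopped at some cluster of level \(j+1\) that contains \(U\). The *block* of an urgent item is the maximal, possibly empty, sequence of non-urgent items immediately before it in \(A\). If there is an urgent item, do the following.
   - Set \(\theta=F_{i_0}(U)/\nu(U)\), where \(i_0\) is the first item of \(A\). This increases \(\theta\), because Step 2 has ended.
   - For the \(m\)-th item of each block, raise its deadline to \(j-1-\lfloor\log m\rfloor\) if it is smaller than this value.
   - Stop all urgent items.

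Every item stops at exactly one of the clusters \(U_J(x),\dots,U_{J_0}(x)\). We define \(h_i(x)\) as the level at which item \(i\) does so.

Property (S1) is clear if \(h_i(x)=J\). Otherwise it holds because \(i\) was waiting, but not urgent, in Step 3 at \(U_{h_i(x)+1}(x)\).

For (S2), put \(j=h_i(x)-1\). We may assume \(j\ge J_0\). All nodes of \(U_j(y)\) are within distance \(2\Lambda^j\) of \(x\), so \(U_j(y)\subseteq U_{j+1}(x)\) by (C2). If \(i\) is still waiting in Step 3 at \(U_j(y)\), it is urgent by (b). Hence \(h_i(y)\ge j\).

### 3.2. Total weight of the stops

Give weight \(F_i(U)\) to a stop of \(i\) at \(U\). Let \(\Phi_1,\Phi_2,\Phi_3\) be the total weights of the stops in Steps 1, 2 and 3, and let \(\Phi\) be their sum. The left-hand side of (S3) is at most \(\Phi\).

Stops caused by the initial deadline occur at singletons of level \(J_0\), and have total weight at most \(1\le B\). Next, suppose that item \(i'\) receives the deadline \(j-s\) at a cluster \(U\) of level \(j\), as a member of the block of \(i\). The resulting stops occur at clusters of level \(j-s\) contained in \(U\). By (C1), their total weight is at most
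\[
(\Lambda/16)\Lambda^{-s}F_{i'}(U)\le16^{-s}F_i(U).
\]
For each \(s\ge1\), at most \(2^{s-1}\) items of the block receive this deadline. Therefore \(\Phi_1\le B+\Phi_3\).

For Step 2, regard \(\theta n(U)\) as a balance. It starts at \(B\), stays positive, and is divided exactly among the children of a cluster. A stop of weight \(F\) in Step 2 decreases it by at least \(F/2\). Step 3 increases it by at most \(2F_{i_0}(U)\), which is at most twice the weight of an urgent stop at \(U\). Therefore \(\Phi_2\le2B+4\Phi_3\).

If \(i\) is urgent at \(U\) by (a), then \(\ell_i(v)>\Lambda^j\) for all \(v\in U\). The total weight of such stops is thus at most
\[
\frac{\Lambda}{16}\sum_{v,i}d(v,i)\sum_{j:\,\Lambda^j<\ell_i(v)}\Lambda^j\le\frac{\Lambda B}{8}.
\]
By (C1), a stop of weight \(F\) causes stops of type (b) of total weight at most \(F/16\) at the next level. Therefore \(\Phi_3\le\Lambda B/8+\Phi/16\).

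Together, these bounds give
\[
\Phi\le3B+6\Phi_3\le3B+\tfrac34\Lambda B+\tfrac38\Phi .
\]
Hence \(\Phi\le2\Lambda B\), and (S3) follows.

### 3.3. Counting the outcomes at one node

Fix \(x\), and follow the procedure along \(U_J(x),\dots,U_{J_0}(x)\). Call a level *busy* if it has an urgent item. Call it *marked* if \(\nu\) is smaller than at the preceding level, or if an item stops in Step 1 or 2. For each busy level, we record:

- the number \(\alpha\) of marked levels after the preceding busy level (or from the start), up to and including this level;
- the integer \(\beta=\lfloor\log(F_{i_0}(U)/(\theta\nu(U)))\rfloor\ge0\), evaluated at the beginning of Step 3;
- the lengths of the blocks, in order.

We claim that the input, \(B\) and this record determine \((h_1(x),\dots,h_k(x))\). Suppose that the procedure has been reconstructed through some busy level, or is at its start. Continue it as if no item were urgent. This simulation is correct until Step 3 of the next busy level.

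The simulated levels with a given count \(\alpha\) are consecutive, and only the first of them can be marked. On these levels, \(A\), \(\theta\) and \(\nu\) are the same at the beginning of Step 3, while \(\min_{i\in A}F_i\) decreases by a factor of at least \(\Lambda\) per level. Thus at most one of them has the recorded value \(\beta\). This identifies the next busy level. The block lengths identify its urgent items, and the claim follows by induction.

We now count the records. There are at most \(k\) busy levels, and \(\sum\alpha\le k+\log n\). The number \(\theta\) starts at \(B/n\), is halved at most \(k\) times, and is multiplied by at least \(2^\beta\) at a busy level. It never exceeds \(\max\{B/n,\Phi\}\le2\Lambda B\). Hence both \(\sum\alpha\) and \(\sum\beta\) are at most \(Z=k+\lceil\log(2\Lambda n)\rceil\). The number of possible sequences of pairs \((\alpha,\beta)\) is at most
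\[
(k+1)\binom{k+Z}{k}^2=(2+\log(\Lambda n)/k)^{O(k)}.
\]

To count the block lengths, charge \(1/m\) to the \(m\)-th item of each block. A block of length \(g\) receives a total charge of at least \(\ln(g+1)\). If item \(i\) is charged \(1/m\) at level \(j\), then
\[
j-1-\log m\le h_i(x)\le j-1
\]
by the deadline rule. The charge is therefore at most \(2^{h_i(x)+1-j}\), and item \(i\) is charged at most 2 over all levels.

It follows that the block lengths, of which there are at most \(k\), satisfy \(\prod(g+1)\le e^{2k}\). Each such sequence has \(\prod(g+1)^{-2}\ge e^{-4k}\), so their number is at most
\[
e^{4k}\sum_{a=0}^k\Bigl(\sum_{g\ge0}(g+1)^{-2}\Bigr)^a\le e^{4k}2^{k+1}.
\]
A sequence can be divided among the busy levels in at most \(2^k\) ways.

To compute \(H(x)\) for any given \(B\), we enumerate by backtracking all records obeying these bounds and decode them. Records that cannot be decoded are discarded. This completes the proof of Theorem 3.1. \(\square\)

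## 4. Using the Tree-decomposition

We first describe a dynamic program with small tables, and then prove that it contains a near-optimal solution. Put
\[
\gamma=9+\lceil\log_\Lambda(1/\varepsilon)\rceil,
\]
so that \(\Lambda^\gamma=(w/\varepsilon)^{O(1)}\).

### 4.1. Dynamic programming algorithm

A *piece* of level \(j\) is a connected component of the subgraph induced by a cluster of level \(j\). In each piece \(W\), we fix a node \(z(W)\), called its *center*.

For a node \(x\) and an integer \(h\le J+1\), let \(\mathcal W(x,h)\) be the set of pieces that contain \(x\) and have level \(h-\gamma-1\), \(h-\gamma\) or \(h-\gamma+1\). By (C1), \(|\mathcal W(x,h)|\le\Lambda\). Let \(L(x,h)\) be the set of numbers in \([0,\Lambda^{h+4}]\) of the form
\[
g\Lambda^{h-2\gamma}+\sigma\,\mathrm{dist}(x,y),\tag{4.1}
\]
where \(g\in\mathbb Z\), \(\sigma\in\{-1,0,1\}\), and \(y\in V_{\mathrm{top}(W)}\) for some \(W\in\mathcal W(x,h)\). Then \(|L(x,h)|=(w/\varepsilon)^{O(1)}\).

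A *label* for item \(i\) is a pair \((p,\lambda)\), which asserts that \(\mathrm{dist}(p,S_i)\le\lambda\). It *follows from* a label \((p',\lambda')\) if \(\lambda\ge\lambda'+\mathrm{dist}(p,p')\). It is *admissible for* \((x,h)\) if both of the following hold:

- \(p=x\), or \(p\) is the center of a member of \(\mathcal W(x,h)\);
- \(\lambda\in L(p,h')\) for some \(h'\) with \(|h'-h|\le1\).

A *state* at a tree node \(t\) specifies a vector \(\eta(x)\in H(x)\) for each \(x\in V_t\). It also specifies, for each item \(i\), two sets \(\mathrm{In}_i(t)\) and \(\mathrm{Out}_i(t)\) of at most \(2(w+1)\) labels each. Every one of these labels must be admissible for \((x,\eta_i(x))\) for some \(x\in V_t\).

There are at most \(\Gamma^{w+1}(w/\varepsilon)^{O(kw)}\) states at \(t\). Since
\[
2+\frac{\log(\Lambda n)}k\le(2+\log\Lambda)\Bigl(1+\frac{\log n}k\Bigr)\le(2+\log\Lambda)\,w\exp\Bigl(\frac{\log n}{kw}\Bigr),
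\]
this number is at most
\[
(w/\varepsilon)^{O(kw)}n^{O(1)}.\tag{4.2}
\]

A *certificate* consists of sets \(S_1,\dots,S_k\) respecting the cache sizes, together with a state at every tree node, subject to three rules.

- **(R1)** Each label in \(\mathrm{In}_i(t)\) follows from \((u,0)\) for some \(u\in S_i\) with \(\mathrm{top}(u)=t\), or from a label in \(\mathrm{In}_i(t')\) for a child \(t'\) of \(t\).
- **(R2)** Each label in \(\mathrm{Out}_i(t)\) follows from a label in \(\mathrm{In}_i(t)\), or from a label in \(\mathrm{Out}_i(t')\) for the parent \(t'\) of \(t\).
- **(R3)** The set \(\mathrm{Out}_i(\mathrm{top}(v))\) is nonempty for all \(v\) and \(i\).

The *value* of the certificate is
\[
\sum_{v,i}d(v,i)\min\{\lambda+\mathrm{dist}(p,v)\mid(p,\lambda)\in\mathrm{Out}_i(\mathrm{top}(v))\}.
\]
By induction, first upward for In and then downward for Out, every label of a certificate makes a true assertion. Hence the sets \(S_i\) are nonempty, and form a placement whose cost is at most the value.

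A certificate of minimum value can be computed from the leaves to the root. For each state at \(t\), we store the minimum contribution of the nodes \(v\) with \(\mathrm{top}(v)\) in the subtree of \(t\). To compute it, we try all states at the children, and all of the at most \(2^{k(w+1)}\) cache contents of the nodes with \(\mathrm{top}(u)=t\). We check (R1) and (R3) at \(t\), and (R2) at the children. At the root, we also check (R2). By (4.2), this takes \((w/\varepsilon)^{O(kw)}N^{O(1)}\) time.

### 4.2. Existence of a good certificate

**Lemma 4.1.** *If \(B\ge\mathrm{OPT}\), there is a certificate of value at most \(\mathrm{OPT}+2\Lambda^{8-\gamma}B\).*

*Proof.* We use the placement \(S^*\) and the vectors of Theorem 3.1. The labels are constructed separately for each item, so we fix \(i\) and omit it from the notation. Put \(\mu(x)=\Lambda^{h(x)}\).

Applying (S2) in both directions gives
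\[
\mathrm{dist}(x,y)\le\mu(x)/\Lambda\ \Longrightarrow\ |h(x)-h(y)|\le1.\tag{4.3}
\]
We also have
\[
\mathrm{dist}(x,y)\le\ell(x)\ \Longrightarrow\ \mu(y)\le\Lambda^2\mu(x).\tag{4.4}
\]
Indeed, if \(h(y)\ge h(x)+3\), then (S1) gives \(\mathrm{dist}(x,y)\le\Lambda^{h(y)-1}\), contrary to (S2).

Let \(W(x)\) be the piece of \(U_{h(x)-\gamma}(x)\) containing \(x\). Balls are connected, so by (C2) it contains the ball of radius \(\Lambda^{-\gamma-1}\mu(x)\) around \(x\). Put \(\mathcal W=\{W(x)\mid x\in V\}\).

By (C1) and (4.3), if \(y\in W\in\mathcal W\), then \(W\in\mathcal W(y,h(y))\), and \(W\) has diameter at most \(\Lambda^{1-\gamma}\mu(y)\). Consequently, each node lies in at most \(\Lambda\) members of \(\mathcal W\). By (4.3) again, the values of \(h\) on one member differ by at most one.

*The certificate.* Order \(\mathcal W\) by nondecreasing depth of \(\mathrm{top}(W)\), with ties broken in a fixed way. For a tree node \(t\), scan the members meeting \(V_t\) in this order, and *select* each one that is disjoint from those already selected. At most \(w+1\) members are selected. Let \(P_t\) consist of \(V_t\) and the centers of the selected members.

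We construct the sets In from the leaves upward. For each \(p\in P_t\), we put \((p,\lambda)\) into \(\mathrm{In}(t)\), where \(\lambda\) is the smallest element of \(L(p,h(p))\) allowed by (R1), if there is one. We then construct the sets Out from the root downward in the same way, using (R2). These labels are admissible: take \(x=p\) if \(p\in V_t\), and any \(x\in W\cap V_t\) if \(p=z(W)\) for a selected member \(W\).

We show that, for every node \(v\), the set \(\mathrm{Out}(\mathrm{top}(v))\) contains a label \((p,\lambda)\) with
\[
\lambda+\mathrm{dist}(p,v)\le\ell(v)+\Lambda^{7-\gamma}\mu(v).\tag{4.5}
\]
This gives (R3), and summing (4.5) with the help of (S3) proves the lemma.

*A route through the bags.* Let \(u\) be a nearest copy to \(v\), and let \(Q\) be a shortest path from \(u\) to \(v\). Then \(\ell(x)=\mathrm{dist}(u,x)\) for every \(x\) on \(Q\). Let \(t_0,\dots,t_m\) be the path in \(T\) from \(\mathrm{top}(u)\) to \(\mathrm{top}(v)\), and let \(t_c\) be its highest tree node.

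Choose nodes \(x_r\in V_{t_r}\) that occur in order on \(Q\), with \(x_0=u\) and repetitions allowed. This is possible because the part of \(Q\) from \(x_r\) to \(v\) meets both \(V_{t_r}\) and \(V_{t_m}\), and hence meets \(V_{t_{r+1}}\).

Put \((p_{-1},\lambda_{-1})=(u,0)\). We will find \(p_r\in P_{t_r}\) and \(\lambda_r\in L(p_r,h(p_r))\) such that
\[
\lambda_r\ge\lambda_{r-1}+\mathrm{dist}(p_{r-1},p_r)\qquad(0\le r\le m),\tag{4.6}
\]
and such that \((p_m,\lambda_m)\) satisfies (4.5). This suffices. Indeed, by induction on \(r\), a label at \(p_r\) of value at most \(\lambda_r\) belongs to \(\mathrm{In}(t_r)\) for \(r\le c\), and to \(\mathrm{Out}(t_r)\) for \(r\ge c\). We call the slack in (4.6) the *loss* at \(r\).

Call a member of \(\mathcal W\) *high* if it meets \(V_{t_c}\). There are at most \((w+1)\Lambda\le\Lambda^2\) high members. A member \(W\) meeting \(V_{t_r}\) is high exactly when \(\mathrm{top}(W)\) is at or above \(t_c\). Otherwise, \(\mathrm{top}(W)\) lies on the path from \(t_r\) to \(t_c\), strictly below \(t_c\).

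Let \(a\) and \(b\) be the first and last indices \(r\) for which \(x_r\) lies in a high member. Since \(W(x_c)\) is high, \(a\le c\le b\). Define \(y_r=x_a\) for \(a\le r\le c\), \(y_r=x_b\) for \(c<r\le b\), and \(y_r=x_r\) otherwise. These nodes also occur in order on \(Q\).

*Middle indices.* Fix a high member \(W\) containing \(x_a\). It meets \(V_{t_r}\) for all \(a\le r\le c\). At such a tree node, the high members are scanned before all the others, so some selected high member intersects \(W\). Let \(p_r\) be the center of the first one.

The node \(p_r\) depends only on the set of high members meeting \(V_{t_r}\). This set is nonempty, and can only grow as \(t_r\) approaches \(t_c\). Thus the indices \(a,\dots,c\) split into at most \(\Lambda^2\) intervals on which \(p_r\) is constant. We treat \(c<r\le b\) in the same way, using a high member containing \(x_b\).

This gives at most \(2\Lambda^2\) *middle intervals*, on each of which \(p_r\) and \(y_r\) are constant. These two nodes lie in intersecting members of \(\mathcal W\), so
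\[
\mathrm{dist}(p_r,y_r)\le2\Lambda^{2-\gamma}\mu(y_r),\qquad|h(p_r)-h(y_r)|\le2.\tag{4.7}
\]
Throughout a middle interval, let \(\lambda_r\) be the least multiple of \(\Lambda^{-2\gamma}\mu(p_r)\) that satisfies (4.6) at the first index of the interval. The total loss on the interval is less than \(\Lambda^{2-2\gamma}\mu(y_r)\).

*Outer indices.* For \(r<a\) and for \(r>b\), put \(p_r=x_r\). Split each of these two ranges from left to right into *outer intervals*. An interval starting at \(s\) continues as long as \(x_r\in W(x_s)\).

The member \(W(x_s)\) is not high. Hence \(\mathrm{top}(W(x_s))=t_{s^*}\) for an index \(s^*\) on the same side of \(c\), and \(t_{s^*}\) is at or above every tree node of the interval. Put \(y=x_{s^*}\) and \(\delta=\Lambda^{1-2\gamma}\mu(x_s)\). On the interval, define
\[
\lambda_r=\begin{cases}g\delta-\mathrm{dist}(x_r,y)&\text{if }s<a,\\ g\delta+\mathrm{dist}(x_r,y)&\text{if }s>b,\end{cases}
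\]
where \(g\) is the least integer for which (4.6) holds at \(s\). These numbers have the form (4.1) for \((x_r,h(x_r))\), because \(W(x_s)\in\mathcal W(x_r,h(x_r))\) and \(h(x_r)\le h(x_s)+1\).

In the first case, \(y\) is at or after all nodes of the interval on \(Q\). In the second case, it is at or before all of them. So (4.6) holds with equality at the remaining indices, and the total loss on the interval is less than \(\delta\). If another interval of the same range follows, starting at \(s'\), then \(x_{s'}\notin W(x_s)\), and therefore
\[
\delta<\Lambda^{2-\gamma}\,\mathrm{dist}(x_s,x_{s'}).\tag{4.8}
\]

*Total error.* The rules above define \(\lambda_0,\dots,\lambda_m\) in this order. Fix \(r\), and let \(x\) be a node of \(Q\) at or after \(y_r\). By (4.4), \(\mu\) is at most \(\Lambda^2\mu(x)\) on the part of \(Q\) up to \(x\). The number \(\lambda_r+\mathrm{dist}(p_r,x)\) is the length of the walk \(u,p_0,\dots,p_r,x\), plus the losses up to \(r\). Its excess over \(\ell(x)\) has four parts.

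- The detours to the centers contribute at most \(2\Lambda^2\cdot4\Lambda^{4-\gamma}\mu(x)\), by (4.7).
- The losses on middle intervals contribute at most \(2\Lambda^2\cdot\Lambda^{4-2\gamma}\mu(x)\).
- In each outer range, the last interval begun by index \(r\) loses at most \(\Lambda^{3-2\gamma}\mu(x)\).
- The other outer intervals are charged by (4.8) to link-disjoint parts of \(Q\) before \(x\). They lose at most \(\Lambda^{2-\gamma}\ell(x)\le2\Lambda^{3-\gamma}\mu(x)\) in total.

The sum is at most \(14\Lambda^{6-\gamma}\mu(x)\), and hence
\[
\lambda_r+\mathrm{dist}(p_r,x)\le\ell(x)+\Lambda^{7-\gamma}\mu(x).\tag{4.9}
\]
Taking \(x=y_r\), and using (S1) and (4.7), we obtain
\[
0\le\lambda_r\le\Lambda^2\mu(y_r)\le\Lambda^4\mu(p_r).
\]
Thus \(\lambda_r\in L(p_r,h(p_r))\). Taking \(r=m\) and \(x=v\) in (4.9) gives (4.5). \(\square\)

We now run the dynamic program for every power of two \(B\) up to \(2\max\{1,\Lambda^J\sum_{v,i}d(v,i)\}\), and return the cheapest placement found. There are polynomially many runs, and all numbers have length polynomial in \(N+\log(1/\varepsilon)\).

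In one run, \(\max\{\mathrm{OPT},1\}\le B<2\max\{\mathrm{OPT},1\}\). By Lemma 4.1 and the choice of \(\gamma\), its placement costs at most \(\mathrm{OPT}+\varepsilon\max\{\mathrm{OPT},1\}\). If \(\mathrm{OPT}=0\), this cost is zero, since it is an integer. We have proved our main result.

**Theorem 4.2.** *Let \(0<\varepsilon\le1/2\). For the cache placement problem with \(k\) items on a graph of treewidth at most \(w\), without link capacities, a placement of cost at most \((1+\varepsilon)\mathrm{OPT}\) can be found deterministically in \((w/\varepsilon)^{O(kw)}N^{O(1)}\) time. The hidden constants are absolute.*

**Remark 4.1.** The dynamic program enumerates the contents of each cache. It can therefore handle original files fixed at given nodes, items of different sizes, and nonnegative storage costs, within the same bounds. Theorem 3.1 and Lemma 4.1 use only that the sets \(S_i^*\) are nonempty and have transmission cost at most \(B\).

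## 5. Hardness of Faster Algorithms

In this section, we show that \(k\) items on a graph of treewidth \(w\) can simulate \((k-1)w\) variables, any two of which may interact. Both lower bounds follow from this construction.

### 5.1. Simulating variables by distances

Let \(k\ge2\), \(w\ge1\) and \(\kappa=(k-1)w\). Consider variables \(m_1,\dots,m_\kappa\) with values in a nonempty set \(X\subseteq\{1,\dots,M\}\), and a function \(g:X\to\mathbb Z_{\ge0}\). A *test* is a tuple of integers \((a,b,s,\omega)\), where \(a\ne b\) index variables, \(0\le s\le M\), and \(\omega\ge0\). Given a list of tests, put
\[
\Psi(m)=\sum_a g(m_a)+\sum_{\text{tests}}\omega\min\{m_a,m_b+s\},\qquad D=M+1+\max g.
\]

**Lemma 5.1.** *One can construct an instance with \(k\) items, treewidth at most \(w\), and cache sizes at most one, whose optimal value is \(2(C+\min\Psi)\) for an explicit number \(C\le\kappa M+5D\sum_{\text{tests}}\omega\). The number of nodes is linear in \(\kappa|X|\) plus the number of tests. All lengths and demands are \(O(D+\max\omega)\).*

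*Proof.* We use half-integral lengths and obtain the optimal value \(C+\min\Psi\). Doubling the lengths then gives the statement. Demands and cache sizes that are not mentioned are zero.

Call item \(k\) the *filler*. Take \(w\) nodes, called *hubs*, and join them in a path by links of length \(D\). Each hub has demand one for each non-filler item. Identify the variables with the pairs \((z,i)\) of a hub and a non-filler item.

For each hub and each \(\xi\in X\), attach \(k-1\) *branches of type \(\xi\)*. A branch is a path from the hub with two links, of lengths \(\xi\) and 1. Both of its new nodes have cache size one and demand \(g(\xi)+M-\xi\) for the filler.

For a test \((a,b,s,\omega)\) with \(a=(z,i)\) and \(b=(z',j)\), add a node \(x\) with demand \(\omega\) for \(i\), and a node \(y\) with demand \(\omega\) for \(j\).

- If \(z=z'\), add a path \(z,x,y\) with lengths \(D\) and \(s/2\), identifying \(x\) and \(y\) if \(s=0\). Give \(y\) cache size one. Note that \(i\ne j\) in this case.
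- If \(z\ne z'\), add a path \(z,x,o,y,z'\) with lengths \(D,2D,2D,D+s\). Give \(x\) and \(y\) cache size one, and give \(o\) demand \(2\omega\) for the filler.

For \(w=1\), the graph is a tree. For \(w\ge2\), it is a subdivision of a multigraph on the hubs with paths attached, so its treewidth is at most \(\max\{2,w-1\}\le w\).

Consider any placement. For \(a=(z,i)\), let \(m_a\) be the smallest type of a branch at \(z\) that stores \(i\). If there is no such branch, choose \(m_a\in X\) arbitrarily. Every cache outside the branches at \(z\) has distance at least \(D\) from \(z\). Hence \(\mathrm{dist}(z,S_i)\ge m_a\).

If such a branch exists, the hub pays at least \(m_a\) for \(i\), and the branch node storing \(i\) pays at least \(g(m_a)+M-m_a\) for the filler. Otherwise the hub pays at least \(D\) for \(i\). In both cases, variable \(a\) accounts for a cost of at least \(M+g(m_a)\), and no cost is counted twice.

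Consider a test with \(z=z'\). If \(y\) does not store \(i\), then \(x\) pays at least \(\omega(D+m_a)\). If \(y\) stores \(i\), then \(x\) pays \(\omega s/2\) for \(i\), and \(y\) pays at least \(\omega(s/2+D+m_b)\) for \(j\). So the test costs at least
\[
\omega(D+\min\{m_a,m_b+s\}).
\]

Consider a test with \(z\ne z'\). The node \(o\) pays at least \(4\omega D\), and at least \(6\omega D\) if neither \(x\) nor \(y\) stores the filler. If \(x\) stores the filler, it pays at least \(\omega(D+m_a)\). If \(y\) does, it pays at least \(\omega(D+s+m_b)\). So the test costs at least
\[
\omega(5D+\min\{m_a,m_b+s\}).
\]
The total is at least \(C+\Psi(m)\), where \(C\) is the sum of \(\kappa M\) and the terms \(\omega D\) and \(5\omega D\) above.

Conversely, let \(m\in X^\kappa\). For each \(a=(z,i)\), store \(i\) at the inner node of a separate branch of type \(m_a\) at \(z\). Store the filler at all other branch nodes. In a test with \(z=z'\), store the better of \(i\) and \(j\) at \(y\). In a test with \(z\ne z'\), store the filler at the better of \(x\) and \(y\), and let the other store the item it demands. All the bounds above then hold with equality. \(\square\)

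### 5.2. Exact algorithms and the dependence on the accuracy

Under ETH, no algorithm decides whether a graph on \(n_0\) vertices has a clique of size \(\kappa\) in \(f(\kappa)n_0^{o(\kappa)}\) time, for any computable function \(f\) [5].

**Theorem 5.2.** *Assume ETH, and let \(f\) be computable. The cache placement problem has no exact algorithm with running time \(f(k,w)N^{o(kw)}\), and no approximation scheme with running time \(f(k,w)(1/\varepsilon)^{o(kw)}N^{O(1)}\). This remains true if either \(w\ge1\) or \(k\ge2\) is fixed and the other parameter grows.*

*Proof.* Take a clique instance on the vertices \(1,\dots,n_0\), with \(2\le\kappa\le n_0\). By adding universal vertices and increasing \(\kappa\) accordingly, we may assume \(\kappa=(k-1)w\).

Put \(\xi_v=2n_0v^2+v\), \(X=\{\xi_1,\dots,\xi_{n_0}\}\), and \(M=\xi_{n_0}\). A difference \(\xi_u-\xi_v\) determines both \(u-v\) and \(u^2-v^2\). If it is nonzero, it therefore determines \((u,v)\). For an integer \(\delta\), let \(\varphi(\delta)=0\) if \(\delta=\xi_u-\xi_v\) for adjacent vertices \(u,v\), and let \(\varphi(\delta)=1\) otherwise. Then \(m\in X^\kappa\) represents a clique of size \(\kappa\) exactly when \(\sum_{a<b}\varphi(m_a-m_b)=0\).

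Define \(\psi(\delta)=\varphi(\delta)-\delta^2\) and
\[
\omega_s=2\psi(s)-\psi(s-1)-\psi(s+1)\in\{0,\dots,4\}.
\]
The function \(\psi(\delta)+\frac12\sum_{|s|\le M}\omega_s|\delta-s|\) is even, and its second differences vanish for \(|\delta|\le M\). Hence it is constant on this range. Using \(\min\{p,p'\}=(p+p'-|p-p'|)/2\), we obtain
\[
\sum_{|s|\le M}\omega_s\min\{m_a,m_b+s\}=\Omega(m_a+m_b)+\psi(m_a-m_b)+\text{const},
\]
where \(\Omega=\frac12\sum_{|s|\le M}\omega_s=\psi(M)-\psi(M+1)\) is an integer.

We take all these terms as tests, for all \(a<b\). A term with \(s<0\) differs by a constant from the test \((b,a,-s,\omega_s)\). For an integer \(R\in\{1,\dots,\kappa M\}\), let
\[
g(\xi)=\kappa\xi^2-(2R+(\kappa-1)\Omega)\xi+\text{const},
\]
with the constant chosen so that \(\min_X g=0\). Since \(\sum_{a<b}(m_a-m_b)^2=\kappa\sum_a m_a^2-(\sum_a m_a)^2\), we have
\[
\Psi(m)=C_R+\Bigl(\sum_a m_a-R\Bigr)^2+\sum_{a<b}\varphi(m_a-m_b),
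\]
where \(C_R\) is computable in polynomial time. Thus a clique of size \(\kappa\) exists if and only if \(\min\Psi=C_R\) for some \(R\).

By Lemma 5.1, this question reduces to polynomially many cache placement instances of size \(n_0^{O(1)}\), with \(kw\le2\kappa\). This proves the first assertion. The optimal values are integers bounded by \(n_0^{O(1)}\). An approximation scheme with \(\varepsilon=n_0^{-O(1)}\) therefore solves these instances exactly, which proves the second. \(\square\)

### 5.3. Constant accuracy

Gap-ETH [7, 18] asserts that, for some \(\delta>0\), no \(2^{o(n_0)}\)-time algorithm distinguishes satisfiable 3-CNF formulas with \(n_0\) variables and \(O(n_0)\) clauses from those in which every assignment violates a \(\delta\) fraction of the clauses.

We use the following standard consequence of the PCP theorem [1] and the linear-size reductions of [19]. For some \(\delta'>0\) and some constant degree bound, it is NP-hard to estimate the minimum size of a vertex cover of a \(\kappa\)-vertex graph within additive error \(\delta'\kappa\). Under Gap-ETH, the constants can be chosen so that this is also impossible in \(2^{o(\kappa)}\) time.

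**Theorem 5.3.** *There is \(\varepsilon_0>0\) such that finding a \((1+\varepsilon_0)\)-approximate placement is NP-hard on trees when \(k\) is part of the input. Under Gap-ETH, \(\varepsilon_0\) can be chosen so that no algorithm finds such a placement in \(2^{o(kw)}N^{O(1)}\) time, even if either \(w\ge1\) or \(k\ge2\) is fixed and the other parameter grows.*

*Proof.* Take a graph of bounded degree, and add isolated vertices so that it has \(\kappa=(k-1)w\) vertices. Apply Lemma 5.1 with \(X=\{1,2\}\), \(M=2\), \(g(1)=1\), \(g(2)=0\), and a test \((a,b,0,1)\) for each edge \(ab\).

Put \(Y=\{a\mid m_a=1\}\). Then \(\Psi(m)\) is the sum of \(|Y|\), the number of edges, and the number of edges not covered by \(Y\). Adding an end of an uncovered edge to \(Y\) does not increase this sum. Hence \(\min\Psi\) is the number of edges plus the minimum size of a vertex cover.

Since \(D=4\) and there are \(O(\kappa)\) tests, we have \(\mathrm{OPT}=O(\kappa)\). A \((1+\varepsilon_0)\)-approximation thus estimates the minimum size of a vertex cover within \(O(\varepsilon_0\kappa)\). Both assertions follow for a sufficiently small \(\varepsilon_0\), taking \(w=1\) for the first. \(\square\)

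## 6. Conclusion

We gave a deterministic approximation scheme for cache placement without link capacities, with running time \((w/\varepsilon)^{O(kw)}N^{O(1)}\). On networks of bounded treewidth, it handles logarithmically many items in polynomial time for every fixed accuracy. Under ETH and Gap-ETH, its dependence on the number of items and on the accuracy is optimal for every fixed treewidth, up to constants in the exponents. Under ETH, the same is true of the exponent of the exact algorithm of [13].

When the treewidth grows, a factor \(\log w\) remains between the exponents of our upper and lower bounds. We leave open whether \((1/\varepsilon)^{O(kw)}N^{O(1)}\) time is possible. Our constants are large, and we have not tested the algorithm on real networks.
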